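# The Price of Stateless Workers in Compressed Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods that compress the messages of the central machine typically rely on workers that store a copy of the model. We determine the cost of doing without this memory. The task is to minimize a strongly convex average of $m$ smooth functions on $\mathbb R^d$, with condition number $\kappa$, to $L$ bits of accuracy. If only the gradients are Lipschitz, the optimal cost with stateless workers is $\Theta(d\sqrt\kappa\,L^2)$ bits per link. The uplink can be compressed, but no protocol improves on the order of a full precision broadcast. This holds for $\kappa\ge100$, $L\ge32+\log\kappa$ and $d\gtrsim\kappa^2L^2\log(dm)$. If the Hessians are Lipschitz, we give a stateless Newton method that compresses both directions. With bounded condition number and Hessian Lipschitz constant, it uses $O(dL\log L)$ bits, and $O(dL\log(2L/s))$ bits if workers may keep $s\in[1,L]$ bits per coordinate. We prove that this whole trade-off is optimal when $L$ is large, $d\ge L^{11}$ and $m\le2^{\sqrt L}$. The lower bounds allow arbitrary messages, randomization and unlimited local computation.**

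## I. Introduction

Communication in distributed optimization can be reduced by shortening the messages, or by using curvature to make better use of each one. Ghosh, Maity, Mazumdar and Ramchandran [1] combined the two. They compressed the workers' messages in the Newton-type method DINGO [2], and asked when compression comes for free. Their workers keep no compression state, and their central machine broadcasts at full precision.

Later methods also compress the broadcast, by sending increments to a model that every worker stores [5]–[8]. That option is unavailable in cross-device Federated Learning, where workers are usually taken to be *stateless* [3]. So is the uncompressed broadcast of [1] the unavoidable price of stateless workers? And does second order information change the answer?

We answer both questions for strongly convex objectives in high dimension. Let $\varepsilon=2^{-L}$ be the target accuracy. There are two settings.

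1) *One way compression:* Only the workers' messages are compressed. For objectives with Lipschitz gradients, we show that stateless workers allow nothing more.
2) *Two way compression:* Both directions are compressed. For objectives with Lipschitz Hessians, a Newton method achieves this without state. Compression is then almost free: its price is a factor of $\log\log(1/\varepsilon)$, and this factor is necessary.

**Summary of Contributions:** The table gives the number of bits per link, counting both directions.

| Objective | Worker memory | Bits | Theorems |
|---|---|---|---|
| Lipschitz gradients | $O(dL)$ | $O(d\sqrt\kappa\,L\log\kappa)$ | 1 |
| Lipschitz gradients | at most $dL/1000$ | $\Theta(d\sqrt\kappa\,L^2)$ | 1, 3 |
| Lipschitz Hessians | none | $\Theta(dL\log L)$ | 2, 4 |
| Lipschitz Hessians | $sd$, with $1\le s\le L$ | $\Theta(dL\log(2L/s))$ | 2, 4 |

The first row follows from known techniques and serves as a benchmark. The lower bound in the second row needs $\kappa\ge100$, $L\ge32+\log\kappa$ and $d\gtrsim\kappa^2L^2\log(dm)$. In the last two rows, the condition number $\kappa\ge3$ and the Hessian Lipschitz constant $M\ge1$ are fixed. The lower bounds there need large $L$, $d\ge L^{11}$ and $m\le2^{\sqrt L}$.

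The lower bounds rest on one observation. A worker that remembers nothing is a lookup table, and the message it receives is an address. To learn how a local function behaves at a fine scale, the central machine must send a long address, and it must do so each time it asks. We build objectives that force many such questions in sequence.

### A. Related Work

*Compression With State:* Error feedback [4] and bidirectional first order methods [5], [6] keep vectors at the workers. So do the compressed Newton methods of [7], [8], which also communicate Hessian information. DoCoFL [9] addresses the cross-device downlink by having workers download and store an anchor in advance. Davies et al. [10] gave a lattice code whose encoder need not know the decoder's side information. Theorem 1 combines this code with Nesterov's method [21].

*Lower Bounds:* Tsitsiklis and Luo [11] proved the basic $\Omega(dL)$ bound. See [12], [13] for many workers and for structured problems. Arjevani and Shamir [14] proved an $\Omega(\sqrt\kappa L)$ bound on rounds under a structural assumption on the algorithm. These bounds do not depend on worker memory. To our knowledge, no tight trade-off between worker memory and bits was known for unrestricted optimization protocols.

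*Techniques:* Our linear solver is a distributed form of Kiełbasiński's binary cascade iterative refinement [15]. The lower bounds draw on pointer chasing [16], on the link between data structures and asymmetric communication [17], and on summation over scales as in [20]. Communication with bounded memory is studied in [18], and matrix chains over $\mathbb F_2$ in [19]. Our first hard instance uses the geometric chain of [21] and smoothed maxima of affine functions, as in [23].

## II. Background and Problem Statement

There are $m\ge2$ workers, and worker $i$ holds $f_i:\mathbb R^d\to\mathbb R$. The central machine holds no data. It must approximate
$$w^*=\arg\min_w f(w),\qquad f=\frac1m\sum_{i=1}^mf_i .$$

**Definition 1** (Protocol with $S$ bits of memory)**.** *In each round, the central machine sends every worker a nonempty binary string. These strings may differ. Each worker replies with a binary string and overwrites its $S$-bit memory, which is initially zero. The reply and the new memory of worker $i$ are arbitrary functions of $f_i$, the string received, the old memory, the round number and a public random seed. The central machine has unlimited memory. The workers are* stateless *if $S=0$.*

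*The* downlink cost *$D$ is the sum over rounds of the length of the longest string sent by the central machine. The* uplink cost *$U$ is the largest total number of bits sent by one worker. Both are worst case over inputs and seeds.*

A protocol *solves* a class of instances if, on each of them, the central machine outputs $\hat w$ with $\|\hat w-w^*\|\le\varepsilon=2^{-L}$ with probability at least $2/3$. Here $L$ is a positive integer. Our own protocols are deterministic and only broadcast.

*Notation:* Norms are Euclidean or operator norms. Logarithms, entropy $\mathsf H$ and mutual information $\mathsf I$ are in base two. The letters $c,C,C_0,C_1$ denote positive absolute constants.

**Assumption 1** (Smoothness and strong convexity)**.** *Each $\nabla f_i$ is $1$-Lipschitz, and $\|\nabla f_i(0)\|\le1$. The average $f$ is $(1/\kappa)$-strongly convex, and $\|w^*\|\le1$.*

**Assumption 2** (Lipschitz Hessians)**.** *Each $f_i$ is twice differentiable, and $\nabla^2f_i$ is $M$-Lipschitz.*

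The upper bounds do not need the individual $f_i$ to be convex. In the hard instances they are.

**Lemma 1** (cf. [22], [10])**.** *A vector $x\in\mathbb R^d$ can be conveyed with error at most $\eta$, using $O(d\log(2+R/\eta))$ bits, in either of the following cases:*

*(a) $\|x\|\le R$;*

*(b) the receiver holds some $y$ with $\|x-y\|\le R$, which the sender need not know.*

*Proof.* Round $x$ to the lattice $(\eta/\sqrt d)\mathbb Z^d$. For (a), encode each integer coordinate $k$ with $O(\log(2+|k|))$ bits, and use concavity of the logarithm.

For (b), join two lattice points if their distance is at most $2(R+\eta)$. By (a), this graph has degree $2^{O(d\log(2+R/\eta))}$. Color it greedily, and send the color of the rounded point. That point is the only one of its color within distance $R+\eta$ of $y$. ∎

## III. One Way Compression

**Theorem 1.** *Let Assumption 1 hold and $L\ge\log(2\kappa)$. The problem can be solved in $O(\sqrt\kappa L)$ rounds with $U=O(d\sqrt\kappa L\log(2\kappa))$, and with either*

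*(a) $S=0$ and $D=O(d\sqrt\kappa L^2)$, or*

*(b) $S=O(dL)$ and $D=O(d\sqrt\kappa L\log(2\kappa))$.*

*Proof.* Let $\nu=\kappa^{-1/2}$. The central machine starts from $x_0=v_0=0$ and iterates
$$y_j=\frac{x_j+\nu v_j}{1+\nu},\qquad x_{j+1}=y_j-g_j,\qquad v_{j+1}=(1-\nu)v_j+\nu y_j-\frac{g_j}\nu .$$
Put $\Phi_j=f(x_j)-f(w^*)+\frac{\nu^2}2\|v_j-w^*\|^2$, so that $\Phi_0\le1$. If $g_j=\nabla f(y_j)$, the standard analysis of Nesterov's method [21] gives $\Phi_{j+1}\le(1-\nu)\Phi_j$ from any state $(x_j,v_j)$.

Since $\|\nabla f\|^2\le2(f-f(w^*))$, the function $\sqrt{f-f(w^*)}$ is $2^{-1/2}$-Lipschitz. For an arbitrary $g_j$ we therefore have
$$\sqrt{\Phi_{j+1}}\le(1-\nu/2)\sqrt{\Phi_j}+\|g_j-\nabla f(y_j)\| .$$
Let $r_j=(1-\nu/4)^j$. If the error in every step $j$ is at most $\nu r_j/4$, then $\Phi_j\le r_j^2$. Hence $x_j,v_j,y_j$ lie within $\sqrt{2\kappa}\,r_j$ of $w^*$, and $O(\sqrt\kappa L)$ steps suffice.

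In round $j$, the central machine conveys a rounding $\tilde y_j$ of $y_j$, and worker $i$ conveys $\nabla f_i(\tilde y_j)$. Each is sent with error at most $\nu r_j/8$. The gradient decoded in the previous round (zero in the first round) is within $O(\sqrt\kappa\,r_j)$ of the new one. So Lemma 1(b) gives replies of $O(d\log(2\kappa))$ bits.

For (a), send $\tilde y_j$ by Lemma 1(a), using $O(dL)$ bits. For (b), let the workers store $\tilde y_{j-1}$ and use Lemma 1(b). ∎

**Remark 1.** *The uplink needs no error feedback, however heterogeneous the $f_i$ are. It is enough that the central machine remembers one vector per worker.*

## IV. Two Way Compression

A gradient that is useful at accuracy $2^{-t}$ must be evaluated at a point known to about $t$ bits. A Hessian-vector product, however, can be rescaled. The location of the Hessian then needs only the *relative* precision wanted from the product. Algorithm 1 uses this to make most messages short.

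Let $b=\lceil\log(2\kappa(1+M))\rceil$ and $e_t=2^{-t-b}$. The base precision $t_0\ge b$ is chosen in the proof.

**Algorithm 1**

1. Use Theorem 1 to find $w$ with $\|w-w^*\|\le e_{t_0}$. Set $t=t_0$.
2. While $t<L$:
   - In one round, obtain $g$ with $\|g-\nabla f(w)\|\le e_t^2$.
   - Set $w\leftarrow w-2e_t\,\mathrm{Solve}(g/(2e_t),2t)$, and then $t\leftarrow2t$.
3. Return $w$.

Procedure $\mathrm{Solve}(v,t)$, for $\|v\|\le1$ and $H=\nabla^2f(w)$:

1. If $t=t_0$, use Theorem 1 to return $p$ with $\|Hp-v\|\le2^{-t}/4$.
2. Otherwise set $p_1=\mathrm{Solve}(v,t/2)$.
3. In one round, obtain $u$ with $\|u-Hp_1\|\le2^{-t}/8$.
4. Return $p_1+2^{-t/2-1}\,\mathrm{Solve}\big(2^{t/2+1}(v-u),\,t/2\big)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $L\ge b$, $0\le S\le dL$ and $s=\max\{1,S/d\}$. Algorithm 1 can be run with $S$ bits of worker memory, and solves the problem in $O(\sqrt\kappa L)$ rounds with*
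$$D+U=O\Big(dL\Big(\sqrt\kappa\,b+\log\frac{2L}s\Big)\Big).$$

*Proof.* **Accuracy.** We claim that $\mathrm{Solve}(v,t)$ returns $p$ with $\|Hp-v\|\le2^{-t}/4$. By induction,
$$\|v-u\|\le2^{-t/2}/4+2^{-t}/8\le2^{-t/2-1},$$
so the second call is legitimate. The final residual is at most $2^{-t}/8+2^{-t/2-1}2^{-t/2}/4=2^{-t}/4$.

Now suppose $\|w-w^*\|\le e_t$, so that $\|g\|\le2e_t$. Let $w^+=w-2e_tp$ be the next iterate. Then
$$H(w^+-w^*)=[H(w-w^*)-\nabla f(w)]+[\nabla f(w)-g]+[g-2e_tHp].$$
The three terms have norms at most $Me_t^2/2$, $e_t^2$ and $e_t2^{-2t}/2\le e_t^2/2$. Hence $\|w^+-w^*\|\le2^be_t^2=e_{2t}$.

**Single rounds.** In step 3 of Solve we have $\|w\|\le2$ and $\|p_1\|\le2\kappa$. The central machine broadcasts roundings $\tilde w,\tilde p_1$ with error $\eta$. Worker $i$ returns $\nabla^2f_i(\tilde w)\tilde p_1$ with error $\eta$. The average is within $(2\kappa M+2)\eta$ of $Hp_1$. By Lemma 1(a) and $t\ge b$, the round takes $O(dt)$ bits and no memory. The same holds for the gradient round.

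**Base case.** Round $w$ to $\tilde w$ with error at most $2^{-t_0}/(16\kappa(1+M))$. Apply Theorem 1, with accuracy $2^{-t_0}/(8\kappa)$, to the functions
$$x\mapsto\tfrac12\langle x,\nabla^2f_i(\tilde w)x\rangle-\langle v/\kappa,x\rangle .$$
These satisfy Assumption 1. The central machine adds the linear term itself, so the workers need not know $v$. Let $p$ be $\kappa$ times the output. Then $\|p\|\le2\kappa$, and both $\|\nabla^2f(\tilde w)p-v\|$ and $\|(H-\nabla^2f(\tilde w))p\|$ are at most $2^{-t_0}/8$.

With variant (b) of Theorem 1 and $\tilde w$ stored, the base case needs at most $C_1dt_0$ bits of memory. So does step 1 of the algorithm.

- If $S\ge C_1db$, use variant (b) with $t_0=\lfloor S/(C_1d)\rfloor$.
- Otherwise use variant (a) with $t_0=b$, and resend $\tilde w$ in every round.

In both cases $cs\le t_0\le L$. Step 1 and each base call take $O(\sqrt\kappa\,t_0)$ rounds and $O(d\sqrt\kappa\,bt_0)$ bits.

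**Total.** The recursion tree of $\mathrm{Solve}(v,t)$ has $t/t_0$ leaves and $\log(t/t_0)$ further levels. Each further level costs $O(dt)$ bits. The call therefore takes $O(\sqrt\kappa\,t)$ rounds and $O(dt(\sqrt\kappa\,b+\log(t/t_0)))$ bits. Summing over the doubling values $t<2L$ proves the theorem. ∎

**Remark 2.** *No matrix is communicated. When $S=0$, the base case may use Lemma 1(a) on the uplink at the same order of cost. The method then needs only gradients, Hessian-vector products, fixed-point rounding and averaging.*

## V. Lower Bounds

Each hard instance hides a chain of pointers that alternates between two groups of workers, A and B. Each group holds a table of possible links. The relevant entry is selected by an address that the group does not know. We first analyze this abstract problem, and then embed it in convex objectives.

### A. Pointer Chasing With Hidden Addresses

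Fix integers $T,B\ge1$ and $n\ge2T$, and let $\sigma=\lfloor n/(2T)\rfloor$. Let $\mathcal G$ be one of two families of maps $\mathbb F_2^n\to\mathbb F_2^n$:

- all maps, in which case we put $k=2^\sigma$;
- all linear maps, in which case we put $k=\sigma$.

**Lemma 2.** *Let $\pi$ be uniform in $\mathcal G$, and let $a\in\mathbb F_2^n$ be conditionally independent of $\pi$ given $Y$. Put $\Delta=n-\mathsf H(a\mid Y)$. Then*
$$n-\mathsf H(\pi(a)\mid a,Y)\le\frac{\mathsf I(\pi;Y)}k+\frac n{n-\sigma}(\Delta+1).$$

*Proof.* Given $Y$, draw $a^1,\dots,a^k$ from the conditional law of $a$, independently of each other and of $\pi$. Call $a^l$ *old* if it lies in the set of its predecessors (for all maps) or in their span (for linear maps). That set has at most $2^\sigma$ elements. If $a^l$ is old with probability $P_l$, then
$$n-\Delta=\mathsf H(a^l\mid Y,a^{<l})\le1+P_l\sigma+(1-P_l)n .$$
So $P_l\le(\Delta+1)/(n-\sigma)$.

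Fix $Y=y$ and the points, and let $N$ of the points not be old. Under the uniform law of $\pi$, the tuple $(\pi(a^l))_l$ is uniform on its $2^{nN}$ possible values. By data processing, its entropy under the conditional law of $\pi$ is at least $nN-\mathrm{KL}(P_{\pi\mid y}\|P_\pi)$. Averaging and using subadditivity gives
$$k\,\mathsf H(\pi(a)\mid a,Y)\ge n\sum_l(1-P_l)-\mathsf I(\pi;Y).$$
Substituting the bound on $P_l$ proves the lemma. ∎

**The abstract problem.** Let $\mathcal Z$ be a finite set. For every $\zeta\in\mathcal Z$, $j\le B$ and $l\le T$, draw an independent uniform map $\pi^\zeta_{j,l}\in\mathcal G$. Draw independent addresses $\alpha,\beta$, which determine uniform elements $\alpha',\beta'$ of $\mathcal Z$.

The input $X_A$ consists of $\alpha$ and the maps with odd $l$. The input $X_B$ consists of $\beta$ and the maps with even $l$. Both may contain further independent data.

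The *relevant* maps are $\pi_{j,l}=\pi_{j,l}^{\beta'}$ for odd $l$, and $\pi_{j,l}=\pi_{j,l}^{\alpha'}$ for even $l$. Chain $j$ has pointers $a_0=(1,0,\dots,0)$ and $a_l=\pi_{j,l}(a_{l-1})$. Its *endpoint* is $a_T$.

Each worker's function is determined by $X_A$ (group A), by $X_B$ (group B), or by $(\alpha,\beta)$. Let the two groups have $m'\ge2$ workers in total, and put $V=m'(U+S+1)$. Call a round *long* if the central machine sends some string of more than $\lambda$ bits.

**Lemma 3.** *Suppose that*
$$DV\,2^{S+\lambda+1}\le|\mathcal Z|\qquad\text{and}\qquad n\ge50T\Big(1+\frac{T(V/B+n)}k\Big).\tag{1}$$
*If a deterministic protocol outputs the correct endpoints of an expected fraction at least $3/5$ of the chains, then it has at least $T$ long rounds with probability at least $1/2$.*

*Proof.* **Short rounds reveal almost nothing.** Let $W_A$ list the reply and next memory of every worker in group A, for every round number up to $D$, every memory content, and every string of at most $\lambda$ bits. Truncate the replies to $U$ bits, which affects no actual execution. Then $W_A$ is a function of $X_A$, and $\mathsf H(W_A)\le|\mathcal Z|$ by (1).

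Let $\Pi_A^\zeta$ collect the maps of group A with index $\zeta$. These collections are independent of each other and of $\alpha$, and $\beta$ is independent of $X_A$. Hence
$$\mathsf I(\Pi_A^{\beta'};W_A\mid\alpha,\beta)=\frac1{|\mathcal Z|}\sum_\zeta\mathsf I(\Pi_A^\zeta;W_A\mid\alpha)\le1 .$$
Define $W_B$ likewise, let $W=(\alpha,\beta,W_A,W_B)$, and let $\Pi$ collect all relevant maps. The two inputs are independent given $(\alpha,\beta)$, and $\Pi$ is independent of $(\alpha,\beta)$. Therefore $\mathsf I(\Pi;W)\le2$.

**Long rounds.** Let $R_r=(R_r^A,R_r^B)$ be the replies and new memories of the two groups in the $r$th long round, or a dummy symbol if there is none. The variables $W,R_{<r}$ determine the whole execution up to the replies of that round. Given them, $R_r^A$ is a function of $X_A$, $R_r^B$ is a function of $X_B$, and $R_r$ has entropy at most $V$.

Thus $\mathsf I(\Pi;W,R_{<T})\le2+(T-1)V\le TV$. Let $I_j$ be the information that $(W,R_{<T})$ carries about the relevant maps of chain $j$. The chains are independent, so $\sum_jI_j\le TV$.

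**One link per long round.** Fix chain $j$, and write $\pi_l=\pi_{j,l}$. Put
$$Y_l=(W,R_{\le l},a_{\le l}),\qquad\Delta_l=n-\mathsf H(a_l\mid Y_{l-1}).$$
We can reveal $Y_l$ in steps, each a function of one input and of the earlier steps. So $X_A$ and $X_B$ remain conditionally independent after every step. Since $a_1$ is uniform, $\Delta_1\le\mathsf I(\Pi;W)\le2$.

Let $l<T$ be odd; the even case is symmetric. Take $Y=(Y_{l-1},R_l^B)$. Conditional independence of the inputs shows that $a_l$ and $\pi_{l+1}$ are independent given $Y$, and that
$$\mathsf H(a_l\mid Y)=n-\Delta_l,\qquad\mathsf H(a_{l+1}\mid Y_l)=\mathsf H(\pi_{l+1}(a_l)\mid a_l,Y).$$
Also $\mathsf I(\pi_{l+1};Y)\le I_j+Tn$. With $J=(I_j+Tn)/k$, Lemma 2 gives
$$\Delta_{l+1}\le\Big(1-\frac1{2T}\Big)^{-1}(\Delta_l+1+J).$$
Since $(1-\frac1{2T})^{-T}\le2$, we get $\Delta_T\le2T(J+2)$.

On executions with fewer than $T$ long rounds, the output is a function of $Y_{T-1}$. By Fano's inequality, the probability that such an execution occurs and outputs $a_T$ is at most $(\Delta_T+1)/n\le5T(J+1)/n$. By (1), the average of this bound over $j$ is at most $1/10$. The other executions must therefore have probability at least $3/5-1/10=1/2$. ∎

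**Addresses.** Let $d_0=\lfloor d/4\rfloor$. By a volume argument, the unit ball of $\mathbb R^{d_0}$ contains a $\frac12$-separated set $\mathcal C$ of size $2^{d_0}$. Put
$$\mathcal Z_t=\Big\{\sum_{i=1}^t16^{-i}u_i:\ u_i\in\mathcal C\Big\}.$$
This set has $2^{d_0t}$ points, each of norm at most $1/15$. Distinct points are at distance at least $(\frac12-\frac2{15})16^{-t}>16^{-t}/3$. A point of $\mathcal Z_L$ is within $16^{-t}/15$ of its prefix in $\mathcal Z_t$.

For $\mathcal Z=\mathcal Z_t$ we always take $\lambda=d_0t/2$. The first condition in (1) then follows from
$$S\le d_0t/4,\qquad\log(2DV)\le d_0t/4.\tag{2}$$
In both proofs below, we fix the seed so that the protocol succeeds with probability at least $2/3$ over the random instance.

### B. Lipschitz Gradients

**Theorem 3.** *Let $\kappa\ge100$, $L\ge32+\log\kappa$ and $S\le dL/1000$. Suppose that a protocol solves all instances satisfying Assumption 1, and that $d\ge C\kappa^2L^2\log(dmU)$. Then*
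$$D\ge c\,d\sqrt\kappa\,L^2 .$$

*Proof.* **Parameters.** Put
$$\gamma=5/\sqrt\kappa\le\tfrac12,\quad q=1-\gamma,\quad\mu=\gamma^2/8,\quad t=\lfloor L/16\rfloor,\quad T=\lfloor L/(8\gamma)\rfloor,$$
$$\theta_l=\gamma^216^{-t}q^l/20,\qquad\xi_l=4\theta_l/\gamma .$$
Let $d_1=\lfloor d/(2T+2)\rfloor$ and $n=\lfloor\gamma^2d_1/64\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors $c_a\in\mathbb R^{d_1}$, indexed by $a\in\mathbb F_2^n$, with $|\langle c_a,c_{a'}\rangle|\le\gamma/4$ for $a\ne a'$.

Use the abstract problem with all maps, one chain, and $\alpha=\alpha'$, $\beta=\beta'$ uniform in $\mathcal Z_t$.

**The functions.** Split $w$ into blocks $z_1,z_2\in\mathbb R^{d_0}$, blocks $x_0,\dots,x_T\in\mathbb R^{d_1}$, and unused coordinates. Define
$$h_A(w)=\max_{\zeta\in\mathcal Z_t}\Big\{\langle\zeta,z_2\rangle-\tfrac12\|\zeta\|^2+\sum_{l\text{ odd}}\theta_l\max_a\big[\langle c_a,x_{l-1}\rangle-\langle c_{\pi_l^\zeta(a)},x_l\rangle\big]\Big\}.$$
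Define $h_B$ in the same way with $z_1$ and even $l$.

Let $\tilde h(w)=\min_y\{h(y)+\frac12\|w-y\|^2\}$ denote the Moreau envelope. It is convex with $1$-Lipschitz gradient, and $\nabla\tilde h(w)=u$ if and only if $u\in\partial h(w-u)$. Put
$$F_A=\tilde h_A+\tfrac\mu2\|w\|^2+\tfrac{\gamma q}8\|x_T\|^2-(1+4\mu)\langle\alpha,z_1\rangle-\theta_0\langle c_{a_0},x_0\rangle,$$
$$F_B=\tilde h_B+\tfrac\mu2\|w\|^2-(1+4\mu)\langle\beta,z_2\rangle .$$
Give $F_A/2$ to $\lfloor m/2\rfloor$ workers, $F_B/2$ to another $\lfloor m/2\rfloor$, and the zero function to any remaining worker. The gradients are $1$-Lipschitz and have norm at most $1$ at the origin. The average has strong convexity parameter at least $\mu/3\ge1/\kappa$.

**The minimizer.** We claim that $w^*$ has $z_1=2\alpha$, $z_2=2\beta$, $x_l=\xi_lc_{a_l}$, and zeros elsewhere. This point has norm less than $1$.

Let $u_A$ be the slope of the affine piece of $h_A$ that selects $\zeta=\beta$ and, in each link $l$, the true pointer $a=a_{l-1}$. We check that this piece is active at $y=w^*-u_A$. The point $y$ has $z_2=\beta$. For odd $l$, its blocks $l-1$ and $l$ are $(\xi_{l-1}-\theta_l)c_{a_{l-1}}$ and $(\xi_l+\theta_l)c_{a_l}$, and both coefficients are nonnegative.

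First take $\zeta=\beta$. The true pointer gives the bracket the value
$$\xi_{l-1}-\xi_l-2\theta_l\ge\gamma\xi_{l-1}-2\theta_{l-1}=\gamma\xi_{l-1}/2 .$$
Any other pointer gives at most $\frac\gamma4(\xi_{l-1}+\xi_l)\le\gamma\xi_{l-1}/2$.

Next take $\zeta\ne\beta$. The first two terms lose $\frac12\|\zeta-\beta\|^2\ge256^{-t}/18$. The links gain at most
$$2\sum_l\theta_l(\xi_{l-1}+\xi_l)\le16\theta_0^2/\gamma^2\le256^{-t}/100 .$$
So the piece is active, and $\nabla\tilde h_A(w^*)=u_A$. The same argument applies to $h_B$.

Now compute $\nabla(F_A+F_B)$ at this point. The $z_1$ and $z_2$ components vanish. Since $2\mu\xi_l=\gamma\theta_l$, the coefficient of $c_{a_l}$ in block $l<T$ is $\theta_{l+1}-\theta_l+\gamma\theta_l=0$. In block $T$ it is $(-1+\gamma+q)\theta_T=0$. This proves the claim.

**Counting bits.** We have $16^{-t}\ge2^{-L/4}$ and $q^T\ge4^{-\gamma T}\ge2^{-L/4}$. Hence $\xi_T\ge2^{-L/2}/\sqrt\kappa>2\varepsilon$. Distinct codewords are more than $1$ apart, so an $\varepsilon$-accurate output identifies $a_T$.

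We may assume $D\le d^3$, since otherwise the theorem holds. Then (2) follows from the hypotheses. Moreover $\log(T(V+n))=O(\log(dmU))$, while $\sigma\ge cd/(\kappa^2L^2)-1$. For large $C$ this gives $k=2^\sigma\ge T(V+n)$ and $n\ge100T$, so (1) holds.

By Lemma 3, some execution has $T=\Omega(\sqrt\kappa L)$ rounds that each carry more than $d_0t/2=\Omega(dL)$ bits. ∎

**Remark 3.** *Either $U>d^3$ or $\log(dmU)=O(\log(dm))$. So for $d\ge C'\kappa^2L^2\log(dm)$, with $C'$ a large enough constant, Theorems 1 and 3 show that the optimal value of $D+U$ is $\Theta(d\sqrt\kappa L^2)$. Memory does not help until it is of the order of a full precision copy of the model. Nor does a long uplink: for fixed $\kappa,L,m$, the bound on $D$ survives with $U=2^{\Omega(d)}$.*

### C. Lipschitz Hessians

A Lipschitz Hessian rules out the previous construction. An address of $t$ bits per coordinate can now select only a Hessian perturbation of size $2^{-\Theta(t)}$. Each link then consumes $\Theta(t)$ bits of accuracy, so a chain has only $\Theta(L/t)$ links and forces only $\Theta(dL)$ bits. However, chains for all dyadic values of $t$ fit into one objective, and their costs add.

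**Theorem 4.** *Let $L\ge C$, $d\ge L^{11}$, $2\le m\le2^{\sqrt L}$, $S\le dL$ and $s=\max\{1,S/d\}$. Suppose that a protocol solves all instances satisfying Assumptions 1 and 2 with $\kappa=3$ and $M=1$. Then*
$$D+U\ge c\,dL\log\frac{2L}s .$$

*Proof.* **A baseline.** Let $f_1=\frac14\|w\|^2-\frac12\langle u,w\rangle$, and let the other functions be $\frac14\|w\|^2$. Then $w^*=u/m$. Draw $u$ uniformly from a $3m\varepsilon$-separated subset of the unit ball, of size at least $(3m\varepsilon)^{-d}$.

The replies of worker 1, with separators between rounds, take at most $3^{D+U+1}$ values. They must identify $u$ with probability at least $2/3$. So $D+U\ge cdL$, as in [11].

From now on we may assume $D,U\le dL^2$.

**Parameters.** Let $\mathcal T$ be the set of powers of two in $[20\max\{s,\sqrt L\},\,L/68]$. Then $|\mathcal T|\ge\frac12\log(L/s)-12$. For $t\in\mathcal T$, put
$$T_t=\lfloor L/(68t)\rfloor,\qquad\rho_t=2^{-17t},\qquad n=L^8,\qquad B=\lfloor d/(2nL^2)\rfloor .$$
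Draw $\alpha,\beta$ uniformly from $\mathcal Z_L$. For each $t\in\mathcal T$, draw independent tables for the abstract problem with linear maps, $\mathcal Z=\mathcal Z_t$, and $B$ chains of length $T_t$. The prefixes of $\alpha,\beta$ in $\mathcal Z_t$ serve as $\alpha',\beta'$. Regard each map as a real $0/1$ matrix $G^{t,\zeta}_{j,l}$, which has norm at most $n$.

**The functions.** Split $w$ into blocks $z_1,z_2\in\mathbb R^{d_0}$, blocks $x^t=(x^t_{j,l})_{j\le B,\,0\le l\le T_t}$ with $x^t_{j,l}\in\mathbb R^n$, and unused coordinates. The blocks $x^t$ occupy at most $BnL^2\le d/2$ coordinates.

Let $\chi$ be a fixed smooth function of the squared norm, equal to $1$ on the ball of radius $1/8$ and to $0$ outside the ball of radius $1/6$. Its derivatives of order at most three have dimension-free bounds. Define
$$Q_A^{t,\zeta}(x^t)=\frac12\sum_{j}\sum_{l\text{ odd}}\Big(\|x^t_{j,l}-\rho_tG^{t,\zeta}_{j,l}x^t_{j,l-1}\|^2-\|x^t_{j,l}\|^2\Big),$$
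$$P_A(w)=\sum_{t\in\mathcal T}\sum_{\zeta\in\mathcal Z_t}\chi\big(16^t(z_2-\zeta)\big)\,\chi(x^t)\,Q_A^{t,\zeta}(x^t).$$
Define $P_B$ in the same way with $z_1$ and even $l$.

Links of equal parity involve disjoint blocks, so $\|\nabla^2Q_A^{t,\zeta}\|\le2\rho_tn$. For fixed $t$, the summands of $P_A$ have disjoint supports. Hence the derivatives of $mP_A$ of orders one to three have norm at most
$$\sum_{t\in\mathcal T}C_0mn\,16^{3t}\rho_t\le\frac1{10}\sum_{t\in\mathcal T}16^{-t}\le\frac1{10}.$$
Here we used $2^t\ge2^{20\sqrt L}\ge10C_0mn$. The same bound holds for $mP_B$.

Let $u$ have blocks $z_1=\alpha$, $z_2=\beta$ and $x^t_{j,0}=\rho_ta_0/\sqrt B$, and zeros elsewhere. To obtain $u_i$ from $u$, multiply the $z_1$ block by $\frac m{m-1}\mathbf 1_{i\ne2}$ and the $z_2$ block by $\frac m{m-1}\mathbf 1_{i\ne1}$. The $u_i$ average to $u$. Set
$$f_i=\frac12\Big(\frac12\|w\|^2-\langle u_i,w\rangle+m\mathbf 1_{i=1}P_A+m\mathbf 1_{i=2}P_B\Big).$$
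Worker 1 forms group A and worker 2 forms group B. The other workers depend only on $(\alpha,\beta)$. All local Hessians lie between $0.45I$ and $0.55I$ and are $1$-Lipschitz, and $\|\nabla f_i(0)\|\le1$.

**The minimizer.** Let $G^t_{j,l}$ denote the relevant matrices. Consider the point with $z_1=\alpha$, $z_2=\beta$, zeros in the unused coordinates, and
$$x^t_{j,l}=\frac{\rho_t^{\,l+1}}{\sqrt B}\,G^t_{j,l}\cdots G^t_{j,1}a_0 .$$
Here $\|x^t\|\le2\rho_t$, and the point has norm less than $1$. In a neighborhood of it, $\chi(x^t)=1$. The cutoffs in $z_1,z_2$ equal $1$ for the true prefixes and $0$ for all others.

In this neighborhood, $4f$ is therefore a constant plus a sum of squares. The squares are $\|z_1-\alpha\|^2$, $\|z_2-\beta\|^2$, the terms $\|x^t_{j,0}-\rho_ta_0/\sqrt B\|^2$ and $\|x^t_{j,l}-\rho_tG^t_{j,l}x^t_{j,l-1}\|^2$, and the squares of the unused coordinates. All of them vanish at our point. By convexity, it is $w^*$.

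**Decoding.** Fix $t\in\mathcal T$ and write $T=T_t$. If $\|\hat w-w^*\|\le\varepsilon$, then at least $99\%$ of the blocks $x^t_{j,T}$ have error at most $10\varepsilon/\sqrt B$.

We have $\rho_t^{T+1}\ge2^{-34tT}\ge2^{-L/2}>20\varepsilon$. So rescaling and rounding such a block recovers the integer vector $G^t_{j,T}\cdots G^t_{j,1}a_0$. Reduced modulo two, this vector is the endpoint of chain $j$. The expected fraction of correct endpoints is thus at least $0.66$.

**Summing over scales.** Condition (2) holds because $t\ge20s$, $D\le dL^2$ and $V=2(U+S+1)\le6dL^2$. Also $V/B\le24nL^4$ and $k\ge n/(4T)$. Therefore $T(V/B+n)/k\le100T^2L^4\le L^6$, and (1) holds.

Let $N_t$ count the rounds in which some string has more than $d_0t/2$ bits. Lemma 3 gives
$$\mathbb EN_t\ge T_t/2\ge L/(272t)$$
for every $t\in\mathcal T$, under one and the same input distribution.

Since $\mathcal T$ consists of powers of two, a round of length $\ell$ satisfies $\sum_{t\in\mathcal T:\,d_0t/2<\ell}d_0t/4\le\ell$. Consequently
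$$D\ge\sum_{t\in\mathcal T}\frac{d_0t}4\,\mathbb EN_t\ge\frac{d_0L}{1088}\Big(\frac12\log\frac Ls-12\Big).$$
Together with the baseline, this proves the theorem. ∎

**Remark 4.** *For fixed $\kappa\ge3$ and $M\ge1$, Theorem 4 matches Theorem 2 for every memory size up to $dL$. The message schedule of Algorithm 1 is also necessary. If $D,U\le dL^2$, then for each $t\in\mathcal T$ a protocol must use $\Omega(L/t)$ rounds with $\Omega(t)$ bits per coordinate. This is so even though the local Hessians are all close to one another.*

## VI. Conclusion and Future Work

In high dimension, an uncompressed broadcast as in [1] is order optimal for stateless workers when only the gradients are Lipschitz. With Lipschitz Hessians and bounded $\kappa$ and $M$, a Newton method lowers the price of statelessness from a factor $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$. No protocol lowers it further.

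Several questions remain. Theorem 4 does not determine the dependence on $\kappa$ and $M$. Our hard instances have exponentially long descriptions, so the lower bounds need not apply to structured losses or to small local data sets. Our algorithms assume a strongly convex average, and do not cover the nonconvex objectives considered in [1], [2].
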